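\documentclass[11pt,reqno]{amsart}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ET}{\mathbb{E}_{\mathcal{T}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title[A short proof for lead-lag estimation under fBM]
{A short proof of the convergence rate of the lead-lag estimator for
processes driven by fractional Brownian motions}
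\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short and elementary proof of Chiba's theorem on
estimating the lead-lag parameter between two non-synchronously observed
processes driven by fractional Brownian motions (fBMs) with Hurst parameters
above $1/2$. One moment inequality for Gaussian vectors compares every sum in
the contrast function with its mean, and the mean of the numerator is the
integral of an explicit kernel over a thin strip. No Wiener chaos is used, and
several of the original assumptions turn out to be unnecessary. The proof also
gives an explicit error bound, which is of order $1/n$ for equidistant
observations and of order $1/n$ up to a power of $\log n$ for Poisson sampling.
\end{abstract}

\maketitle

\section{Introduction}

Two prices are in a lead-lag relationship when one of them partly repeats the
movements of the other after a short delay. \citet{HRY} modeled this by two
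semimartingales whose clocks differ by an unknown shift $\theta$. They estimated
$\theta$ by computing the covariance estimator of \citet{HY} at each lag of a
finite grid and selecting the lag with the largest absolute value.

\citet{Chiba} treated the same problem for processes driven by correlated
fractional Brownian motions (fBMs) with Hurst parameters $H_1,H_2\in(1/2,1)$. His
estimator $\hat\theta_n$ maximizes an empirical correlation, and his main result,
Theorem 4.6 there, states that $v_n^{-1}(\hat\theta_n-\theta)\to0$ in probability
for a sequence $v_n$ slightly larger than the mesh of the observation times. The
proof uses multiple Wiener integrals and hypercontractivity. It contains separate
stochastic estimates for the denominators, for lags far from $\theta$, for a lag
near $\theta$, and for the error made in moving the latter to $\theta$. We know
of no other proof.

The aim of this paper is to prove the theorem in full by a shorter route. Two
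observations make this possible.
\begin{enumerate}
\item The fluctuations of the contrast can be bounded without looking at the
cross-covariance of the two fBMs. A single estimate then covers the near lags,
the far lags and the denominators, whichever Hurst parameter is larger.
\item There is no need to show that the peak of the contrast stays away from
zero. It only has to exceed the values at far lags, and for this it is enough to
bound an integral from below by an area times the minimum of the integrand. In
particular, no lag has to be moved to $\theta$.
\end{enumerate}
The assumptions which served the omitted steps disappear with them; see Remark
\ref{rem:compare}.

Let us say what is borrowed. The comparison of near and far lags, and the union
bound over the grid by means of high moments, go back to \citet{HRY}. The use of
the positive correlation of fBM increments, the pathwise treatment of the drift
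and the bound on the mean at far lags are adapted from Section 5 of
\citet{Chiba}. The first step of Lemma \ref{lem:gauss} is the classical
decoupling of Gaussian quadratic forms; see \citet{AG}. All of these steps are
proved below. Among related works, \citet{Koike} studies the maximum of the
contrast over many lags in a Brownian model, and \citet{SHK} estimate a lead-lag
time between point processes by locating a possibly unbounded peak of a
correlation function, a mechanism similar to that of Lemma \ref{lem:mean}.

Section \ref{sec:prelim} contains the moment inequality and the facts about fBM
that we need. The model is set up in Section \ref{sec:model}. We define the
estimator and state the results in Section \ref{sec:est}, and prove them in
Section \ref{sec:proof}. Two sampling schemes are worked out in Section
\ref{sec:ex}.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
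Fix $T,\delta>0$, and put $\Theta=(-\delta,\delta)$ and $L=T+2\delta$. For an
interval $I=(a,b]$ and a function $f$, we write $|I|=b-a$ and $f(I)=f(b)-f(a)$,
with $f(\emptyset)=0$. Convergence in probability is denoted by $\to^p$, and
\emph{w.h.p.}\ means with probability tending to one as $n\to\infty$.
\end{notation}

\subsection{A tool from Gaussian analysis}

Let $\|\cdot\|_p$ be the norm of $L^p(\mathbb{P})$, and let $m_p$ be this norm
for a standard normal variable.

\begin{lemma}\label{lem:gauss}
Let $(\xi,\eta)$ be a centered Gaussian vector in
$\mathbb{R}^N\times\mathbb{R}^N$ with $\E\{\xi_i\xi_j\}\ge0$ for all $i,j$. Then,
for $p\ge2$,
\[
\|\xi\cdot\eta-\E\{\xi\cdot\eta\}\|_p
\le 2m_p^2\,\Bigl\|\sum_i\xi_i\Bigr\|_2\,\max_i\|\eta_i\|_2 .
\]
\end{lemma}

\begin{proof}
Let $(\xi',\eta')$ be an independent copy of $(\xi,\eta)$. The two vectors
$(\xi^\pm,\eta^\pm)=(\xi\pm\xi',\eta\pm\eta')/\sqrt2$ are again independent
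copies of $(\xi,\eta)$. By Jensen's inequality,
\[
\|\xi\cdot\eta-\E\{\xi\cdot\eta\}\|_p
\le\|\xi\cdot\eta-\xi'\cdot\eta'\|_p
=\|\xi^+\cdot\eta^-+\xi^-\cdot\eta^+\|_p
\le2\|\xi\cdot\eta'\|_p .
\]
Given $\eta'$, the variable $\xi\cdot\eta'$ is centered normal with variance
$V=\sum_{i,j}\E\{\xi_i\xi_j\}\eta_i'\eta_j'$. The Minkowski and Cauchy--Schwarz
inequalities give
\[
\|\xi\cdot\eta'\|_p^2=m_p^2\|V\|_{p/2}
\le m_p^2\sum_{i,j}\E\{\xi_i\xi_j\}\|\eta_i\|_p\|\eta_j\|_p
\le m_p^4\,\Bigl\|\sum_i\xi_i\Bigr\|_2^2\,\max_i\|\eta_i\|_2^2 . \qedhere
\]
\end{proof}

\subsection{Correlated fBMs}

An fBM with Hurst parameter $H\in(1/2,1)$ is a continuous centered Gaussian
process $(B_t)_{t\in[0,L]}$ with $B_0=0$ and $\|B(I)\|_2=|I|^H$ for every
interval $I$. We use two standard properties \citep[Section 5.1]{Nualart}. First,
\begin{equation}\label{eq:pos}
\E\{B(I)B(J)\}=H(2H-1)\iint_{I\times J}|u-w|^{2H-2}\,du\,dw\ge0 .
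\end{equation}
Second, almost every path is H\"older continuous of every order less than $H$.

Let $H_1,H_2\in(1/2,1)$ and $\rho\in[-1,1]$, and put $h=H_1+H_2\in(1,2)$. We call
$B^1,B^2$ \emph{correlated fBMs} if they are jointly Gaussian fBMs with Hurst
parameters $H_1,H_2$ and
\begin{equation}\label{eq:cross}
\E\{B^1(I)B^2(J)\}=\rho\iint_{I\times J}\psi(u,w)\,du\,dw,\qquad
\psi(u,w)=b(u,w)\,|u-w|^{h-2}\Bigl(\frac uw\Bigr)^{H_1-H_2}.
\end{equation}
Here $b(u,w)=c_{H_1}c_{H_2}\mathrm{B}(H_l-1/2,2-h)$, with $l=1$ if $u\le w$ and
$l=2$ otherwise, $\mathrm{B}$ is the Beta function, and
$c_H=\{H(2H-1)/\mathrm{B}(2-2H,H-1/2)\}^{1/2}$. This is the covariance (2.6)
assumed in \citet{Chiba}. All we need about $b$ is that it lies between two
positive constants.

\section{Model assumptions}\label{sec:model}

\subsection{The lead-lag model}

We write the model in a form which covers both signs of $\theta$.

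\begin{assumption}\label{ass:A}
Let $\theta\in\Theta$, $a_1=\theta\vee0$ and $a_2=(-\theta)\vee0$. The observed
processes are
\[
X^l_t=X^l_0+\sigma_lB^l_{t+a_l}+A^l_t,\qquad t\in[0,T+\delta],\quad l=1,2,
\]
where $X_0^1,X_0^2$ are random variables, $\sigma_1,\sigma_2$ are nonzero
constants, $B^1,B^2$ are correlated fBMs with $\rho\ne0$, and $A^1,A^2$ have
almost surely Lipschitz paths.
\end{assumption}

The drifts may depend on the fBMs and on the observation times in any way, and
their Lipschitz constants need not be integrable.

\begin{remark}
Joint Gaussianity and $\sigma_1\sigma_2\neq0$ are implicit in \citet{Chiba}. The
pair $(B^1,B^2)$ is built there from a two-dimensional Brownian motion, and the
$\sigma_l$ are cancelled from the contrast at the start of the proof.
\end{remark}

\subsection{Observation}

At stage $n$, the process $X^l$ is observed at finitely many, possibly random,
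times which include $0$ and $T+\delta$. They divide $(0,T+\delta]$ into a family
$\cI^{l,n}$ of intervals $(a,b]$.

\begin{notation}
We denote by
\begin{itemize}
\item $\cI^{l,n}_t$ the set of those $I\in\cI^{l,n}$ which are contained in
$(0,t]$,
\item $r_n$ the largest length of an interval in $\cI^{1,n}\cup\cI^{2,n}$,
\item $N_n$ the number $\#\cI^{1,n}+\#\cI^{2,n}$, and
\item $\mathcal{T}$ the $\sigma$-field generated by all observation times, and
$\ET$ the conditional expectation given $\mathcal{T}$.
\end{itemize}
\end{notation}

We keep the labels of \citet{Chiba} and list only the conditions that we use. The
others are recalled in Remark \ref{rem:compare}.

\begin{assumption}\label{ass:B}
The families $\cI^{l,n}_T$ are nonempty, and the following hold.
\begin{enumerate}
\item[(B1)] $\mathcal{T}$ is independent of $(B^1,B^2)$.
\item[(B3)] There is a deterministic sequence $v_n\in(0,\delta)$ with $v_n\to0$
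such that, for each $\mu>0$ and some $\gamma(\mu)>\mu$,
\[
\frac{r_n^{2H_l-1+\mu}}{\sum_{I\in\cI^{l,n}_T}|I|^{2H_l}}
=O_p\bigl(v_n^{\gamma(\mu)}\bigr),\qquad l=1,2.
\]
\end{enumerate}
\end{assumption}

We measure the irregularity of the observation times by
\begin{equation}\label{eq:Lambda}
\Lambda_n=\Lambda_{1,n}\vee\Lambda_{2,n},\qquad
\Lambda_{l,n}=\frac{Tr_n}{\sum_{I\in\cI^{l,n}_T}|I|^2}\in[1,\infty].
\end{equation}

\section{The estimator for the lead-lag parameter}\label{sec:est}

\subsection{The idea of the proof}

Informally, the numerator of the contrast at lag $s$ is proportional to the
integral of $\psi$ over a strip of width about $r_n$ around the line
$w-u=s-\theta$. If $|s-\theta|\le r_n$, the strip runs along the singularity of
$\psi$, and the integral is at least of order $r_n^{h-1}/\Lambda_n$. If
$d=|s-\theta|$ is much larger than $r_n$, it is at most of order
$r_n^{h-1}(r_n/d)^{2-h}$. The denominators distort this comparison by at most one
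more factor $\Lambda_n$. Hence $s$ cannot be a maximizer once $(d/r_n)^{2-h}$ is
much larger than $\Lambda_n^2$.

\subsection{Definition of the estimator and main results}

For $s\in\Theta$, let $(T_1(s),T_2(s))$ be $(T,T+\delta)$ if $s\ge0$ and
$(T+\delta,T)$ if $s<0$. Put
\begin{gather*}
\cP_n(s)=\bigl\{(I,J)\in\cI^{1,n}_{T_1(s)}\times\cI^{2,n}_{T_2(s)}
\mid(I+s)\cap J\ne\emptyset\bigr\},\\
R_n(s)=\sum_{(I,J)\in\cP_n(s)}X^1(I)X^2(J),\qquad
Q^l_n(t)=\sum_{I\in\cI^{l,n}_t}X^l(I)^2 .
\end{gather*}

\begin{definition}
The shifted Hayashi--Yoshida correlation contrast is
\[
\cU_n(s)=\frac{R_n(s)}{D_n(s)},\qquad
D_n(s)=\sqrt{Q^1_n(T_1(s))\,Q^2_n(T_2(s))},
\]
with $\cU_n\equiv0$ if $Q^1_n(T)Q^2_n(T)=0$. Given a finite deterministic grid
$\cG^n\subset\Theta$, the estimator $\hat\theta_n$ is any measurable maximizer of
$|\cU_n|$ on $\cG^n$.
\end{definition}

\begin{assumption}\label{ass:C}
The grids have the following properties.
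\begin{enumerate}
\item[(C2)] $\#\cG^n=O(v_n^{-\beta})$ for some $\beta>0$.
\item[(C3)] Every point of $\Theta$ is within distance $\rho_n$ of $\cG^n$, where
$\rho_n$ is deterministic and $\rho_n\E\{N_n\}\to0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:A}, \ref{ass:B} and \ref{ass:C}, we have
$v_n^{-1}(\hat\theta_n-\theta)\to^p0$ as $n\to\infty$.
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem \ref{thm:main} contains Theorem 4.6 of \citet{Chiba}. The model, the
estimator and the conclusion are the same, but that theorem also requires
\begin{itemize}
\item as part of (B1), that the two sampling schemes be independent of each
other;
\item (B2): for some $c_*,\epsilon>0$ and $l=1,2$, w.h.p.
\[
\sum_{I\in\cI^{l,n},\ I\subset(\epsilon,T]}|I|^h\ge
c_*\Bigl(\sum_{I\in\cI^{1,n}}|I|^{2H_1}\Bigr)^{1/2}
\Bigl(\sum_{J\in\cI^{2,n}}|J|^{2H_2}\Bigr)^{1/2};
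\]
\item (B4): $v_n^{2-(H_1\vee H_2)}\E\{N_n\}\to0$;
\item (C1): $0\in\cG^n$;
\item in (C3), that $\rho_n^{1-\varsigma}\E\{N_n\}\to0$ for some
$\varsigma\in(0,1-(H_1\vee H_2))$. This forces $\rho_n\to0$ and hence implies our
(C3).
\end{itemize}
\end{remark}

Theorem \ref{thm:main} will follow from an error bound in which $v_n$ does not
appear.

\begin{theorem}\label{thm:bound}
Let Assumption \ref{ass:A} and {\rm(B1)} hold. Suppose that
\begin{itemize}
\item[(a)] $r_n^\mu\Lambda_n\to^p0$ for every $\mu>0$, and
\item[(b)] for some $\beta>0$, w.h.p.\ $\#\cG^n\le r_n^{-\beta}$ and
$\min_{s\in\cG^n}|s-\theta|\le r_n$.
\end{itemize}
Then there is a constant $C$, depending only on $T,\delta,H_1,H_2$ and $\rho$,
such that w.h.p.
\[
|\hat\theta_n-\theta|\le C\,r_n\,\Lambda_n^{2/(2-h)} .
\]
\end{theorem}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:bound}}\label{sec:proof}

\begin{notation}
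We drop the index $n$. The letters $c,C$ denote positive constants which depend
only on $T,\delta,H_1,H_2,\rho$ and may change at each occurrence. We put
$Z^l_t=B^l_{t+a_l}$ and $\kappa=(1-(H_1\vee H_2))/3$.
\end{notation}

Dividing $X^l$ by $\sigma_l$ does not change $|\cU|$, so we take
$\sigma_1=\sigma_2=1$.

\subsection{Proof of Theorem \ref{thm:bound}}

We work under the hypotheses of Theorem \ref{thm:bound}. Since $\Lambda\ge1$,
condition (a) gives $r\to^p0$.

The estimator depends on $\#\cG+4$ sums, namely $R(s)$ for $s\in\cG$ and $Q^l(t)$
for $l=1,2$ and $t=T,T+\delta$. Each has the form $[X^k,X^l]_\cP$, where
\[
[f,g]_\cP=\sum_{(I,J)\in\cP}f(I)g(J)
\]
and $\cP\subset\cI^k\times\cI^l$ is either $\cP(s)$, with $(k,l)=(1,2)$, or
$\{(I,I)\mid I\in\cI^l_t\}$, with $k=l$. For $I\in\cI^k$, let $I^*$ be the union
of the $J$ with $(I,J)\in\cP$. These $J$ are consecutive and all meet one
translate of $I$, so $I^*$ is an interval of length at most $3r$, possibly empty.
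The same holds for the union $J_*$ of the $I$ paired with a given $J\in\cI^l$. By
telescoping,
\begin{equation}\label{eq:tele}
[f,g]_\cP=\sum_{I\in\cI^k}f(I)g(I^*)=\sum_{J\in\cI^l}f(J_*)g(J).
\end{equation}

We first replace all these sums by the conditional means of their Gaussian parts.

\begin{proposition}\label{prop:approx}
W.h.p., all $\#\cG+4$ sums simultaneously satisfy
\[
\bigl|[X^k,X^l]_\cP-\ET[Z^k,Z^l]_\cP\bigr|\le r^{H_k+H_l-1+\kappa}.
\]
\end{proposition}

\begin{proof}
Let $\alpha=(H_k\wedge H_l)-\kappa$, so that $\alpha\ge H_k+H_l-1+2\kappa$. As
$r\to^p0$, we may assume $r\le1$, and it is enough to obtain w.h.p.\ the bound
$Kr^\alpha$ with a finite random variable $K$ that depends on neither $n$ nor
$\cP$.

By bilinearity and \eqref{eq:tele},
\[
[X^k,X^l]_\cP-[Z^k,Z^l]_\cP
=\sum_{I\in\cI^k}A^k(I)X^l(I^*)+\sum_{J\in\cI^l}Z^k(J_*)A^l(J).
\]
The drifts have finite total variation, and the paths of $X^l$ and $Z^k$ are
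$\alpha$-H\"older. Hence this difference is bounded by $Kr^\alpha$ for such a $K$.

By (B1) and \eqref{eq:pos}, Lemma \ref{lem:gauss} applies conditionally on
$\mathcal{T}$ to $\xi_I=Z^k(I)$ and $\eta_I=Z^l(I^*)$, $I\in\cI^k$. Since
$\sum_I\xi_I=Z^k((0,T+\delta])$, it yields
\[
\Bigl(\ET\bigl|[Z^k,Z^l]_\cP-\ET[Z^k,Z^l]_\cP\bigr|^p\Bigr)^{1/p}
\le2m_p^2\,(T+\delta)^{H_k}(3r)^{H_l}.
\]
By Markov's inequality, the conditional probability that this deviation exceeds
$r^\alpha\ge r^{H_l-\kappa}$ is at most $C_pr^{p\kappa}$, where $C_p$ is
deterministic and free of $n$. The probability that this happens for at least one
of the sums is therefore at most $\E\{1\wedge C_p(\#\cG+4)r^{p\kappa}\}$. For
$p\ge2$ with $p\kappa>\beta$, this tends to zero by (b) and bounded convergence.
\end{proof}

Next we estimate the mean of the numerator. By (B1) and \eqref{eq:cross},
\[
\ET[Z^1,Z^2]_{\cP(s)}=\rho M(s),\qquad M(s)=\iint_{S(s)}\psi(u,w)\,du\,dw,
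\]
where $S(s)\subset(0,L]^2$ is the disjoint union of the rectangles
$(I+a_1)\times(J+a_2)$ over $(I,J)\in\cP(s)$. The following bounds hold for every
realization of the observation times.

\begin{lemma}\label{lem:mean}
Let $s\in\Theta$ and $d=|s-\theta|$.
\begin{enumerate}
\item If $d\le r$, then $M(s)\ge c\,r^{h-1}(T/\Lambda-16r)$.
\item If $d\ge4r$, then $0\le M(s)\le C\,r^{h-1}(r/d)^{2-h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $I+s$ meets $J$, then $|y-x-s|\le2r$ for all $x\in I$ and $y\in J$. Since
$a_1-a_2=\theta$, we get
\begin{equation}\label{eq:strip}
|w-u-(s-\theta)|\le2r\qquad\text{for }(u,w)\in S(s).
\end{equation}

(1) If $s\ge0$ and $I\in\cI^1_T$, then $I+s\subset(0,T+\delta]$, so that
$I+s\subset I^*$. If $s<0$ and $J\in\cI^2_T$, then likewise $J-s\subset J_*$. In
both cases, \eqref{eq:Lambda} shows that the area of $S(s)$ is
\[
\sum_{I\in\cI^1}|I|\,|I^*|=\sum_{J\in\cI^2}|J_*|\,|J|\ge Tr/\Lambda .
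\]
Remove the square $(0,4r]^2$, whose area is $16r^2$. At the remaining points of
$S(s)$, we have $|u-w|\le3r$ by \eqref{eq:strip} and $u\vee w>4r$. Thus
$1/4\le u/w\le4$ and $\psi(u,w)\ge cr^{h-2}$ there, which proves the claim.

(2) By \eqref{eq:strip}, we have $|u-w|\ge d/2$ on $S(s)$. Since $|H_1-H_2|<1/2$
and $u,w\le L$, it follows that $\psi(u,w)\le Cd^{h-2}(u^{-1/2}+w^{-1/2})$ on
$S(s)$. Again by \eqref{eq:strip}, every horizontal or vertical section of $S(s)$
has length at most $4r$. Hence $M(s)\le Cd^{h-2}\cdot8r\int_0^Lu^{-1/2}\,du$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Fix a small $\varepsilon\in(0,1)$; the constants below are the same for all
sufficiently small $\varepsilon$. By (a), w.h.p.\
$r^\kappa\Lambda^2\le\varepsilon$, and then
$r\le r^\kappa\le\varepsilon/\Lambda$. We argue on the intersection of this event
with those of (b) and Proposition \ref{prop:approx}.

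For $t=T,T+\delta$, the sum $Q^l(t)$ differs from $\sum_{I\in\cI^l_t}|I|^{2H_l}$
by at most $\varepsilon r^{2H_l-1}/\Lambda$. Since
$r^{2H_l-2}|I|^2\le|I|^{2H_l}\le r^{2H_l-1}|I|$, the latter sum lies between
$Tr^{2H_l-1}/\Lambda$ and $(T+\delta)r^{2H_l-1}$. Thus the four sums $Q^l(t)$ are
positive, and
\begin{equation}\label{eq:den}
c\,r^{h-1}/\Lambda\le D(s)\le C\,r^{h-1},\qquad s\in\Theta .
\end{equation}
Moreover, $|R(s)-\rho M(s)|\le r^{h-1+\kappa}$ for all $s\in\cG$.

Choose $s_0\in\cG$ with $|s_0-\theta|\le r$. As $\rho\ne0$ and
$r\le r^\kappa\le\varepsilon/\Lambda$, Lemma \ref{lem:mean}\,(1) gives
$|R(s_0)|\ge c\,r^{h-1}/\Lambda$. Hence $|\cU(s_0)|\ge c/\Lambda$ by
\eqref{eq:den}.

Let $d=|\hat\theta-\theta|$. If $d<4r$, we are done because $\Lambda\ge1$.
Otherwise, Lemma \ref{lem:mean}\,(2) and \eqref{eq:den} give
\[
c\le\Lambda|\cU(s_0)|\le\Lambda|\cU(\hat\theta)|
\le C\Lambda^2\bigl((r/d)^{2-h}+r^\kappa\bigr)
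\le C\Lambda^2(r/d)^{2-h}+C\varepsilon .
\]
For small $\varepsilon$, this yields $(d/r)^{2-h}\le C\Lambda^2$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It remains to express the assumptions in terms of $\Lambda$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $|I|^{2H_l}=|I|^{2-2H_l}(|I|^2)^{2H_l-1}$. By H\"older's inequality,
\[
\sum_{I\in\cI^l_T}|I|^{2H_l}
\le T^{2-2H_l}\Bigl(\sum_{I\in\cI^l_T}|I|^2\Bigr)^{2H_l-1}
=T\,(r/\Lambda_l)^{2H_l-1}.
\]
So (B3) gives
$(r/v_n)^\mu\Lambda_l^{2H_l-1}=O_p(v_n^{\gamma(\mu)-\mu})=o_p(1)$ for every
$\mu>0$ and $l=1,2$. Since $2H_l-1>0$ and $\mu$ is arbitrary,
\begin{equation}\label{eq:key}
(r/v_n)^\mu\Lambda\to^p0\qquad\text{for every }\mu>0 .
\end{equation}
As $v_n<\delta$, this implies condition (a) of Theorem \ref{thm:bound}. It also
implies $r/v_n\to^p0$, so that $\#\cG\le r^{-\beta}$ w.h.p.\ by (C2). Next,
$rN_n\ge T$, and hence (C3) gives
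\[
\mathbb{P}\{\rho_n>r\}\le\mathbb{P}\{\rho_nN_n>T\}\le\rho_n\E\{N_n\}/T\to0 .
\]
Thus (b) holds as well. By Theorem \ref{thm:bound}, w.h.p.
\[
v_n^{-1}|\hat\theta_n-\theta|
\le C\bigl((r/v_n)^{(2-h)/2}\Lambda\bigr)^{2/(2-h)},
\]
and the right-hand side tends to zero in probability by \eqref{eq:key}.
\end{proof}

\section{Examples}\label{sec:ex}

For the two schemes below, \citet[Section 6.2]{Chiba} obtains
$\hat\theta_n-\theta=o_p(n^{-1+\zeta})$ for arbitrarily small $\zeta>0$. Theorem
\ref{thm:bound} sharpens this. Let Assumption \ref{ass:A} hold, let $\#\cG^n$
grow at most polynomially in $n$, and let
$\sup_{x\in\Theta}\min_{s\in\cG^n}|s-x|=o(1/n)$. For instance, one may take
$\cG^n=n^{-2}\mathbb{Z}\cap\Theta$.

\subsection{Equidistant observations}

Suppose that both processes are observed at the times $i(T+\delta)/n$,
$0\le i\le n$. Then $r_n=(T+\delta)/n$, and $\Lambda_n\le T/(T-r_n)$ for large
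$n$. Conditions (a) and (b) hold, and w.h.p.
\[
|\hat\theta_n-\theta|\le C/n .
\]

\subsection{Poisson sampling}

Suppose that $X^l$ is observed at $0$, at $T+\delta$, and at the points in between
of a Poisson process of intensity $p_ln$, where $p_1,p_2>0$. Assume that (B1)
holds. Constants may now depend on $p_1$ and $p_2$.

By the law of large numbers, w.h.p.\ $N_n\le Cn$, and hence $r_n\ge c/n$. Cut
$(0,T+\delta]$ into $O(n)$ blocks of length $2\log n/((p_1\wedge p_2)n)$ and a
shorter remainder. Each Poisson process misses a given block with probability at
most $n^{-2}$, so w.h.p.\ $r_n\le Cn^{-1}\log n$. By the Cauchy--Schwarz
inequality, w.h.p.
\[
\sum_{I\in\cI^{l,n}_T}|I|^2\ge(T-r_n)^2/N_n\ge c/n,\qquad l=1,2,
\]
and therefore $\Lambda_n\le C\log n$. Conditions (a) and (b) follow, and w.h.p.
\[
|\hat\theta_n-\theta|\le Cn^{-1}(\log n)^{1+2/(2-H_1-H_2)} .
\]

\end{document}
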